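\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{Chebyshev Polynomials with Arbitrary Leading Form\\
on the Sphere, the Disc, and the Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error of best uniform approximation to an arbitrary form of degree $n$ by polynomials of lower degree on the two-dimensional sphere, the disc, and the triangle. We determine this error, for every form, within a factor of order $\sqrt{\log n}$. Its square is compared with the Coulomb potential of an explicit density on the space of great circles. The logarithm in this comparison cannot be improved. Two consequences hold with absolute constants. First, the largest ratio of the uniform error to the least-squares error for the Chebyshev weight has order $n^{1/4}$, and so does its largest ratio to the classical lower bound from one great circle or ellipse. Second, for a form drawn from the Gaussian distribution of the least-squares norm, the uniform and least-squares errors are comparable with probability tending to one. The approximants are built from ordered products of unitary matrices.
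\end{abstract}

\section{Introduction}

The following three quantities attached to $x^n$ on $[-1,1]$ are all computed from the Chebyshev polynomial $T_n$:
\begin{itemize}
\item the uniform distance to polynomials of lower degree, which is $2^{1-n}$;
\item the $L_2$-distance to these polynomials for the arcsine distribution, which is $2^{1/2-n}$;
\item the lower bound for the uniform distance given by the top Fourier coefficient of $\cos^n\varphi$, which is again $2^{1-n}$.
\end{itemize}
In several variables, $x^n$ is replaced by a form, i.e., a homogeneous polynomial. The last two quantities remain explicit, whereas the first is known only for special forms. Dressler, Foucart, Joldes, de Klerk, Lasserre, and Xu \cite{DFJKLX} gave a semidefinite procedure that computes it for any given form, and applied it to trivariate monomials of degree at most six. We ask what governs the answer when both the form and the degree are arbitrary.

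Let $\cP_n^d$ be the space of $d$-variate polynomials of degree at most $n$. For a real form $f$ of degree $n\ge1$ and a compact set $\Omega\subseteq\bR^d$, put
\[
E(f,\Omega)=\min_{p\in\cP_{n-1}^d}\ \max_{x\in\Omega}|f(x)-p(x)|.
\]
We work in the following setting.
\begin{itemize}
\item The domain $\Omega$ is the unit sphere $\Sigma\subseteq\bR^3$, the unit disc $B\subseteq\bR^2$, or the triangle $S=\{x_1,x_2\ge0,\ x_1+x_2\le1\}$. We map $\Sigma$ onto $\Omega$ by $x\mapsto x$, $x\mapsto(x_1,x_2)$, or $x\mapsto(x_1^2,x_2^2)$. Composing $f$ with this map gives its \emph{lift} $\wt f$, a trivariate form of degree $\wt n=n$, $n$, or $2n$.
\item The least-squares error $L(f,\Omega)$ refers to the image of the normalized surface measure $\sigma$. This image is the Chebyshev weight, proportional to $(1-|x|^2)^{-1/2}$ on $B$ and to $(x_1x_2(1-x_1-x_2))^{-1/2}$ on $S$.
\item The \emph{profile} of $f$ is the function on $\Sigma$ given by
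\[
F(\xi)=\big|\wt f\big((u-iv)/2\big)\big|,
\]
where $u,v$ is any orthonormal pair with $u\times v=\xi$. It is the modulus of the top Fourier coefficient of $\wt f$ along the great circle with pole $\xi$.
\end{itemize}
From the profile we form two numbers $K=K(f,\Omega)$ and $M=M(f,\Omega)$:
\begin{equation}\label{KM}
K^2=\sup_{\eta\in\Sigma,\ 0<r\le2}\frac{\sqrt{\wt n}}{r}\int_{|\xi-\eta|\le r}F(\xi)^2d\sigma(\xi),
\qquad
M^2=\sqrt{\wt n}\,\sup_{\eta\in\Sigma}\int_\Sigma\frac{F(\xi)^2}{|\xi-\eta|}\,d\sigma(\xi).
\end{equation}
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive absolute constants, also denoted by $c$ and $C$.

Our main result, Theorem \ref{ThmMain}, states that on each of the three domains every form satisfies
\[
K(f,\Omega)\ \lesssim\ E(f,\Omega)\ \lesssim\ M(f,\Omega)\ \lesssim\ \sqrt{\log(2n)}\;K(f,\Omega).
\]
Each of the ratios $M/E$ and $E/K$ can have order $\sqrt{\log n}$, the second because of Besicovitch sets (Theorem \ref{ThmLog}). The essential inequality is $E\lesssim M$. Since it carries no logarithm, it shows how the three quantities listed at the start separate in two dimensions. The largest ratio of the first to either of the other two has exact order $n^{1/4}$ (Theorem \ref{ThmWorst}). For most forms, in the sense of the Gaussian distribution defined by the norm $L$, the first two are still comparable (Theorem \ref{ThmTyp}).

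Section \ref{SecPrior} collects reductions, standard facts, and earlier work. Section \ref{SecCons} constructs the approximants behind $E\lesssim M$. Section \ref{SecRes} proves the four theorems, and Section \ref{SecConc} lists what remains open.

\section{Prior Knowledge}\label{SecPrior}

Let $\cH_m$ be the space of complex spherical harmonics of degree $m$ and let $\Pi_m$ be the orthogonal projection of $L_2(\sigma)$ onto it. For $Q\in C(\Sigma)$, let $E_n(Q)$ be the uniform distance from $Q$ to the complex polynomials of degree less than $n$. This is a rotation-invariant seminorm. When $Q$ is real, real approximants suffice.

\subsection{Simple reductions}

Let $\Gamma$ be the trivial group if $\Omega=\Sigma$, the group generated by $x_3\mapsto-x_3$ if $\Omega=B$, and the group of all eight sign changes if $\Omega=S$. The next statement is the usual symmetrization, compare \cite{DFJKLX,Xu}.

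\begin{prop}\label{PropLift}
With $Y=\Pi_{\wt n}\wt f$, one has $E(f,\Omega)=E_{\wt n}(Y)$ and $L(f,\Omega)=\|Y\|_2$. Every real $\Gamma$-invariant $Y\in\cH_{\wt n}$ arises in this way.
\end{prop}

\begin{proof}
Approximants on $\Omega$ lift to approximants on $\Sigma$. Conversely, averaging an approximant to $\wt f$ over $\Gamma$ does not increase either error. The substitution $x_3^2=1-x_1^2-x_2^2$ then turns it into the lift of a polynomial of degree less than $n$. Also, $\wt f-Y$ agrees on $\Sigma$ with a polynomial of degree less than $\wt n$. For the last claim, apply the same substitution to $Y$ and take the leading form.
\end{proof}

\subsection{Signatures on a circle}

An orthonormal pair $u,v$ defines a parametrized great circle $\gamma(\varphi)=u\cos\varphi+v\sin\varphi$ with pole $\xi=u\times v$. Put
\[
c_m(Q,\gamma)=\frac1{2\pi}\int_{-\pi}^{\pi}Q(\gamma(\varphi))e^{-im\varphi}d\varphi .
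\]
The modulus of this coefficient depends only on $\xi$. The coefficient vanishes on polynomials of degree less than $m$, and it equals $Q((u-iv)/2)$ on forms of degree $m$. For $Y\in\cH_m$, we write $F_Y(\xi)=|c_m(Y,\gamma)|$ and define $K(Y)$ and $M(Y)$ by \eqref{KM} with $\wt n=m$. Thus $f$ and $Y$ in Proposition \ref{PropLift} have the same profile.

Alternating signs at $2\wt n$ equally spaced points of $\gamma$ annihilate all polynomials of degree less than $\wt n$. They form an extremal signature in the terminology of \cite{DFJKLX}. Optimizing its position gives the classical bound
\begin{equation}\label{circle}
E(f,\Omega)\ge2\max F .
\end{equation}
On $B$ and $S$, this is the best bound $2|f(w)|$ supplied by an ellipse $x_0+2\re(we^{i\varphi})$ contained in the domain. Indeed, on $B$, the matrix with columns $2\re w$ and $-2\im w$ has norm at most one. Once scaled to norm one, it can be completed by a third row to an orthonormal pair. On $S$, one has $2\sum_j|w_j|\le1$ with $w_3=-w_1-w_2$. Once scaled to equality, the square roots of the $w_j$ form a vector $(u-iv)/2$.

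\subsection{Profiles of spherical harmonics}

Let $\ell_\gamma(x)=x\cdot(u+iv)$, so that $|\ell_\gamma(x)|^2=1-(x\cdot\xi)^2$ on $\Sigma$. We call $\ell_\gamma^m\in\cH_m$ a \emph{beam} with pole $\xi$. Direct calculation gives
\begin{equation}\label{beam}
\omega_m:=\|\ell_\gamma^m\|_2^2\asymp(m+1)^{-1/2},\qquad
F_{\ell_\gamma^m}(\xi')=\big(1-|\xi-\xi'|^2/4\big)^m\le e^{-m|\xi-\xi'|^2/4}.
\end{equation}

\begin{lem}\label{LemStd}
For $m\ge1$, $Y\in\cH_m$, and $Q\in C(\Sigma)$:
\begin{enumerate}
\item[(a)] $c_m(Y,\gamma)=\omega_m^{-1}\langle Y,\ell_\gamma^m\rangle$;
\item[(b)] $\Pi_mQ=(2m+1)\int c_m(Q,\gamma)\,\ell_\gamma^m\,d\sigma(\xi)$, and $\|Y\|_2^2\asymp\sqrt m\int F_Y^2\,d\sigma$;
\item[(c)] $F_{\Pi_mQ}(\xi')^2\lesssim m\int e^{-m|\xi-\xi'|^2/4}\,|c_m(Q,\gamma)|^2d\sigma(\xi)$.
\end{enumerate}
\end{lem}

\begin{proof}
The component of $Y$ of frequency $m$ under rotations about $\xi$ is a multiple of $\ell_\gamma^m$, and $\ell_\gamma(\gamma(\varphi))=e^{i\varphi}$. This gives (a). The integral in (b) defines a bounded map into $\cH_m$ that commutes with rotations. By Schur's lemma it is a multiple of $\Pi_m$. The multiple is as stated because $Y\mapsto c_m(Y,\gamma)\ell_\gamma^m$ has trace one. Pairing with $Y$ and using (a) gives the norm estimate. Finally, (c) follows from (b), \eqref{beam}, and the Cauchy--Schwarz inequality.
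\end{proof}

Write $[H]^2=\sup_\eta\int|H(\xi)|^2|\xi-\eta|^{-1}d\sigma(\xi)$, so that $M(Y)=m^{1/4}[F_Y]$. Convolutions with zonal kernels commute. Hence convolving $|H|^2$ with a zonal probability kernel does not increase this supremum, and (c) yields
\begin{equation}\label{proj}
M(\Pi_mQ)\lesssim m^{1/4}\,[\,c_m(Q,\cdot)\,].
\end{equation}
For $Y\in\cH_n$ we also use the majorant $F^*(\xi)=\sup_{\xi'}F_Y(\xi')(1+\sqrt n|\xi-\xi'|)^{-2}$. By (c),
\[
F^*(\xi)^2\lesssim\int n\,(1+\sqrt n|\xi-\xi'|)^{-4}F_Y(\xi')^2d\sigma(\xi').
\]
This kernel has bounded mass and is at most $\sqrt n/|\xi-\xi'|$. Together with the definition of $F^*$, this gives
\begin{equation}\label{star}
n^{1/4}[F^*]\lesssim M(Y),\qquad F_Y\le F^*\lesssim M(Y),\qquad
F^*(\xi')\le F^*(\xi)(1+\sqrt n|\xi-\xi'|)^2 .
\end{equation}
In particular, (b) gives the crude estimate
\begin{equation}\label{crude}
\|Y\|_\infty\lesssim n\,M(Y).
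\end{equation}

\subsection{Known results and borrowed ideas}

\paragraph{Special forms.}
For monomials, the error is $2^{1-n}$ on the disc (Gearhart \cite{Gea}) and $2^{1-2n}$ on the triangle (Newman and Xu \cite{NX}). In both cases \eqref{circle} is an equality. Other special forms are treated on the disc by Moale and Peherstorfer \cite{MP}, and on the sphere, ball, or simplex in \cite{AY,DFJKLX,Xu}.

\paragraph{Exponential rates.}
Pluripotential theory describes root asymptotics of Chebyshev errors, see Bloom and Calvi \cite{BC}. For convex bodies, the relevant extremal function is computed from inscribed ellipses, see Burns, Levenberg, and Ma`u \cite{BLM}. Root asymptotics do not detect powers of $n$. Ratios that do detect them are called Widom factors. A multivariate version, normalized differently from the ratios in Theorem \ref{ThmWorst}, is studied in \cite{ABL}. We know of no earlier estimate of $E(f,\Omega)$ on our three domains that is accurate within logarithms for all forms.

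\paragraph{Harmonic analysis.}
The closest precedent for our upper bound concerns the two-dimensional torus. If the Fourier coefficients of an integrable function vanish on one side of a strictly convex curve, then those on the curve are square summable. Yudin \cite{Yud} proved this for the exterior side, and Fournier \cite{Fou2} for either side. By duality, square summable coefficients on the curve can be completed to those of a bounded function by adding interior frequencies.

We borrow the idea of completing a sum by a recursion of Rudin--Shapiro type, which Fournier \cite{Fou1} used for Paley's theorem. Such a recursion is a product of $2\times2$ matrices, as in nonlinear Fourier analysis \cite{TT}. On the sphere, the products no longer have the right degree, and most of our work goes into controlling this defect.

The quantities \eqref{KM} are modeled on the Kakeya--Nikodym averages of Bourgain \cite{Bou} and Sogge \cite{Sog}. The point set in Theorem \ref{ThmLog} is a version of the constructions of Besicovitch sets by Sawyer \cite{Saw} and Keich \cite{Kei}. Such sets also enter the Fourier inequalities of Bampouras and Perfekt \cite{BP}. Uniformly bounded orthonormal bases of spherical polynomials were recently constructed in \cite{UB}. There the basis may be chosen, while here the top harmonic is prescribed.

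\section{Description of the Construction}\label{SecCons}

This section proves the following estimate.

\begin{prop}\label{PropUp}
For all $n\ge1$ and $Y\in\cH_n$, one has $E_n(Y)\lesssim M(Y)$.
\end{prop}

We first write $Y$ as an average of local sums of about $\sqrt n$ waves, ordered by direction. We then replace each sum by an entry of a unitary matrix, which has modulus at most one. When $M(Y)$ is small, the harmonics of degree near $n$ or larger change only to second order. These changes are absorbed by treating all degrees at once.

\subsection{A chart adapted to great circles}

Identify $z\in\bR^2$ with the point $(z,1)/\sqrt{1+|z|^2}$ of the upper hemisphere. With $e_\alpha=(\cos\alpha,\sin\alpha)$ and $e_\alpha^\perp=(-\sin\alpha,\cos\alpha)$, put
\[
\tau_\alpha=z\cdot e_\alpha,\qquad \beta_\alpha=z\cdot e_\alpha^\perp,\qquad
\varphi_\alpha=\arctan\frac{\tau_\alpha}{\sqrt{1+\beta_\alpha^2}}.
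\]
The line $\{\beta_\alpha=\beta\}$ is the upper half of the great circle $\gamma_{\alpha,\beta}$ given by
\[
u=\frac{(\beta e_\alpha^\perp,1)}{\sqrt{1+\beta^2}},\qquad v=(e_\alpha,0),\qquad
\xi(\alpha,\beta)=\frac{(e_\alpha^\perp,-\beta)}{\sqrt{1+\beta^2}},
\]
and $\varphi_\alpha$ is the parameter along this circle. The map $(\alpha,\beta)\mapsto\xi(\alpha,\beta)$ is Lipschitz, is injective for $\alpha$ modulo $2\pi$, and has Jacobian $\asymp1$ for $|\beta|\le1$. The functions $\tau_\alpha,\beta_\alpha,\varphi_\alpha$ extend holomorphically to $\{z\in\mathbb C^2:|z|\le1/5\}$. From $\partial_\alpha\tau_\alpha=\beta_\alpha$ and $\partial_\alpha\beta_\alpha=-\tau_\alpha$, we get
\begin{equation}\label{dphi}
\partial_\alpha\varphi_\alpha=\beta_\alpha\big/\sqrt{1+\beta_\alpha^2}.
\end{equation}
Fix a smooth function $\chi:\Sigma\to[0,1]$ supported in $\{|z|\le1/10\}$ and equal to one on $\{|z|\le1/20\}$.

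\subsection{The linear step}

Let $k=\lceil C_0\sqrt n\,\rceil$, where the absolute constant $C_0\ge1$ is fixed in Lemma \ref{LemLin}. Set
\[
\nu=2k,\qquad \Delta=8\nu/n,\qquad N=\lfloor1/(100\Delta)\rfloor,\qquad \alpha_j=j\Delta\quad(0\le j\le N).
\]
By \eqref{crude}, we may assume that $n\ge n_0$ for a large absolute $n_0$. Then $\nu\asymp N\asymp\Delta^{-1}\asymp\sqrt n$. Abbreviate $\beta_j=\beta_{\alpha_j}$ and $W_j=\exp(in\varphi_{\alpha_j})$.

Let $J(t)$ be the Jackson kernel, i.e., the multiple of $(\sin(kt/2)/\sin(t/2))^4$ with integral one over $[-\pi,\pi]$. It has degree at most $\nu$. With constants independent of $k$, it satisfies
\begin{equation}\label{jackson}
\int_{-\pi}^\pi t^2J(t)\,dt\lesssim k^{-2},\qquad
|J(\zeta)|\lesssim\frac{k\,e^{\nu|\im\zeta|}}{(1+k|\re\zeta|)^{4}}\quad(\zeta\in\mathbb C,\ |\zeta|\le1).
\end{equation}
For $Y\in\cH_n$ and $1\le j\le N$, define
\[
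A_j(\zeta)=\int_{|\beta|\le1/40}c_n(Y,\gamma_{\alpha_j,\beta})\,J(\zeta-\beta)\,d\beta,
\qquad g_j=A_j(\beta_j)W_j,\qquad \Lambda Y=\chi\sum_{j=1}^Ng_j .
\]

\begin{lem}\label{LemLin}
If $C_0$ and $n_0$ are large enough, there is a number $\lambda=\lambda(n)$ with $|\lambda|\gtrsim1$ such that
\[
\int_{SO(3)}\big(\Lambda(Y\circ R)\big)\circ R^{-1}\,dR=\lambda Y\qquad\text{for all }Y\in\cH_n .
\]
\end{lem}

\begin{proof}
The left side commutes with rotations. By Schur's lemma, the identity holds with $(2n+1)\lambda=\operatorname{tr}(\Pi_n\Lambda)$. Lemma \ref{LemStd}(a) expresses this trace as
\[
\omega_n^{-1}\sum_{j=1}^N\int_{|\beta|\le1/40}I_{j,\beta}\,d\beta,\qquad
I_{j,\beta}=\int\chi\,J(\beta_j-\beta)\,\big(e^{i\varphi}\,\overline{\ell}\,\big)^n\,d\sigma,
\]
where $\varphi=\varphi_{\alpha_j}$ and $\ell=\ell_{\gamma_{\alpha_j,\beta}}$. With $\psi=\arctan\beta_j-\arctan\beta$, one has $\ell=\cos\varphi\cos\psi+i\sin\varphi$. Hence
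\[
|e^{i\varphi}\overline\ell-1|\le1-\cos\psi\le(\beta_j-\beta)^2/2 .
\]
Since $|\ell|\le1$, the $n$th power differs from one by at most $n(\beta_j-\beta)^2/2$. Moreover, $d\sigma\asymp d\varphi\,d\beta_j$ on the support of $\chi$. By \eqref{jackson}, it follows that $\re I_{j,\beta}\ge c-Cn/k^2$ for large $k$, with $c$ and $C$ independent of $C_0$. Choose $C_0$ so that this is at least $c/2$. Then $\re\lambda\gtrsim N/(n\omega_n)\gtrsim1$.
\end{proof}

\subsection{The nonlinear step}

Assume now that $M(Y)\le\eps\le\eps_0$. By \eqref{star}, $|A_j|\lesssim\eps$ on $\bR$. Fix the absolute constant $\eps_0\le1$ so that $|A_j|\le1/2$ there. For a trigonometric polynomial $A$, write $A^*(\zeta)=\overline{A(\overline\zeta)}$.

The Fej\'er--Riesz theorem provides a trigonometric polynomial $h_j$ with frequencies in $[-2\nu,0]$ such that $|h_j|^2+|A_j|^2=1$ on $\bR$. We take the outer solution, which is given by
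\begin{equation}\label{outer}
\log h_j(\zeta)=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{1+e^{-i(\zeta-t)}}{1-e^{-i(\zeta-t)}}\,\log\big(1-|A_j(t)|^2\big)\,dt,\qquad\im\zeta<0 .
\end{equation}
Define
\[
V_j=\begin{pmatrix}h_j&-A_j^*\\ A_j&h_j^*\end{pmatrix},\qquad
U_j=\diag(1,W_j)\,V_j(\beta_j)\,\diag(1,W_j^{-1}),\qquad
P=(U_N\cdots U_1)_{21}.
\]
The lower left entry of $U_j$ is $g_j$. At real points each $U_j$ is unitary, so
\begin{equation}\label{bounded}
|\chi P|\le1\quad\text{on }\Sigma .
\end{equation}

We will repeatedly use the maximum principle in the following form. A scalar or matrix trigonometric polynomial with nonpositive frequencies is bounded in the lower half-plane by its maximal norm on $\bR$. The same holds for nonnegative frequencies in the upper half-plane.

\begin{lem}\label{LemPot}
For all real $\alpha$ and $\beta$,
\begin{equation}\label{pot}
\sum_{j=1}^N\int_{|t-\beta|\le\pi}\frac{|A_j(t)|^2\,dt}{n^{-1/2}+|\alpha_j-\alpha|+|t-\beta|}\lesssim\eps^2 .
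\end{equation}
Moreover, $|h_j-1|\lesssim\eps^2$ on $\bR$.
\end{lem}

\begin{proof}
By periodicity, we may take $|\beta|\le\pi$ and read $|t-\beta|$ as the distance modulo $2\pi$. The Cauchy--Schwarz inequality gives
\[
|A_j(t)|^2\le\int_{|t'|\le1/40}F_Y(\xi(\alpha_j,t'))^2J(t-t')\,dt' .
\]
The weight in \eqref{pot} at $t$ is at most $1+\sqrt n|t-t'|$ times its value at $t'$. This factor has bounded integral against $J(t-t')$. By \eqref{star}, $F_Y(\xi(\alpha_j,t'))\lesssim F^*(\xi(\alpha',t'))$ for $\alpha'\in[\alpha_{j-1},\alpha_j]$. The left side of \eqref{pot} is therefore
\[
\lesssim\frac1\Delta\int_0^{1/100}\!\!\int_{|t'|\le1/40}\frac{F^*(\xi(\alpha',t'))^2}{|\xi(\alpha',t')-\xi(\alpha,\beta)|}\,dt'\,d\alpha'
\lesssim\sqrt n\,[F^*]^2\lesssim\eps^2 .
\]

On $\bR$, the real part of $\log h_j$ is $\frac12\log(1-|A_j|^2)=O(\eps^2)$. Its derivative is $O(\sqrt n\,\eps^2)$ by Bernstein's inequality. Up to sign, the imaginary part is the conjugate function. In the principal value integral for the conjugate function at $\beta$, the range $|t-\beta|\le n^{-1/2}$ contributes $O(\eps^2)$ by the derivative bound. The rest contributes $O(\eps^2)$ by \eqref{pot} with $\alpha=\alpha_j$.
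\end{proof}

The next lemma is the core of the argument. It compares $P$ with $\sum_jg_j$ on the complexification of any great circle that meets the chart near its center.

\begin{lem}\label{LemCx}
Let $\alpha\in[-\pi,\pi]$ and $\beta\in\bR$. Let $z=\tau e_\alpha+\beta e_\alpha^\perp$ satisfy $|z|\le1/5$ and $\im\tau=-s<0$. Then, with $\xi=\xi(\alpha,\beta)$,
\[
\Big|P(z)-\sum_{j=1}^Ng_j(z)\Big|\lesssim\eps^2s^{-7}\big(F^*(\xi)+n^{-1}\big)\,\big|e^{in\varphi_\alpha(z)}\big| .
\]
\end{lem}

\begin{proof}
All functions of $z$ are evaluated at the given point. Put $G(\vartheta)=-\im\varphi_\vartheta$. Then $|W_j|=e^{nG(\alpha_j)}$, and the last factor in the statement is $X:=e^{nG(\alpha)}$. We have $\im\beta_\vartheta=-s\sin(\alpha-\vartheta)$. On $|\zeta|\le1/5$, the function $\zeta/\sqrt{1+\zeta^2}$ is real at real points, and its derivative is within $1/2$ of one. Thus \eqref{dphi} gives
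\begin{equation}\label{dG}
G'(\vartheta)=\rho(\vartheta)\,s\sin(\alpha-\vartheta),\qquad 1/2\le\rho(\vartheta)\le3/2 .
\end{equation}

\emph{Case 1: $|\alpha|\ge1$.} Let $T=\diag(1,W_0)$. For $i\le l$,
\[
T^{-1}U_l\cdots U_iT=\diag(1,W_l/W_0)\,V_l(\beta_l)\,\diag(1,W_{l-1}/W_l)\cdots V_i(\beta_i)\,\diag(1,W_0/W_i).
\]
The maximum principle gives $\|V_j(\beta_j)\|\le e^{2\nu s}$ and $\|V_j(\beta_j)-I\|\lesssim\eps e^{2\nu s}$. We have $2\nu N\le n/400$, and the variation of $G$ on $[0,1/100]$ is at most $3s/200$. So the displayed product has norm at most $e^{ns/20}$, and $\|T^{-1}(U_j-I)T\|\lesssim\eps e^{ns/20}$. Now take the lower left entry in the identity
\[
U_N\cdots U_1-I-\sum_j(U_j-I)=\sum_{i<j}(U_j-I)\,U_{j-1}\cdots U_{i+1}\,(U_i-I).
\]
It gives $|P-\sum g_j|\lesssim n\eps^2e^{3ns/20}|W_0|$. By \eqref{dG}, $G(\alpha)-G(0)\ge s(1-\cos\alpha)/2\ge s/5$. Hence
\[
\Big|P-\sum_j g_j\Big|\lesssim n\eps^2e^{-ns/20}X\lesssim\eps^2s^{-2}n^{-1}X .
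\]

\emph{Case 2: $|\alpha|<1$.} Let $1,\dots,j_0$ be the indices $j\ge1$ with $\alpha_j\le\alpha$. This list may be empty. The first three steps concern only these indices, for which $\im\beta_j\le0$. Let $(a_j,b_j)^\top$ be the first column of $U_j\cdots U_1$, with $a_0=1$ and $b_0=0$. Put
\[
q_j=\nu s\sin(\alpha-\alpha_j),\qquad
p_j=e^{-q_j}\max\{|A_j(\beta_j)|,|A_j^*(\beta_j)|\},\qquad
\wt b_j=e^{-i\nu\beta_j}W_j^{-1}b_j ,
\]
and note that $|e^{-i\nu\beta_j}|=e^{-q_j}$.

\emph{First step: the rescaled recursion is contractive.} With $D_j=\diag(1,e^{-i\nu\beta_j})$, the recursion reads
\begin{equation}\label{rec}
\binom{a_j}{\wt b_j}=D_jV_j(\beta_j)D_j\binom{a_{j-1}}{r_j\wt b_{j-1}},\qquad
r_j=e^{i\nu(\beta_j+\beta_{j-1})}\frac{W_{j-1}}{W_j}.
\end{equation}
As a function of $\beta_j$, the matrix $D_jV_jD_j$ has nonpositive frequencies and is unitary on $\bR$. So it has norm at most one. For $j\ge2$, formula \eqref{dG} and the concavity of the sine give
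\[
n\big(G(\alpha_j)-G(\alpha_{j-1})\big)\ge\frac{n\Delta}{4\nu}(q_j+q_{j-1})=2(q_j+q_{j-1}).
\]
Since $q_{j-1}\ge\nu s\sin\Delta\ge s$, we obtain $|r_j|\le e^{-s}$. The value of $r_1$ is irrelevant because $b_0=0$. It now follows from \eqref{rec} that $|a_j|\le1$ and
\begin{equation}\label{ab}
|\wt b_j|\le\sum_{l\le j}e^{-s(j-l)}p_l,\qquad
|a_j-a_{j-1}|\le|h_j(\beta_j)-1|+p_j|\wt b_{j-1}| .
\end{equation}

\emph{Second step: the diagonal entry stays near one.} Suppose that $\alpha-\alpha_j\ge\Delta$. Apply the Poisson formula to $e^{-i\nu\zeta}A_j(\zeta)$ and $e^{-i\nu\zeta}A_j^*(\zeta)$. Also use \eqref{outer}, together with the inequality $|h_j-1|\le|\log h_j|$, which holds because $\re\log h_j\le0$. This yields
\[
p_j^2+|h_j(\beta_j)-1|\lesssim\int_{|t-\beta|\le\pi}\frac{|A_j(t)|^2}{|\beta_j-t|}\,dt .
\]
From $|\im\beta_j|\gtrsim s|\alpha_j-\alpha|$ and $|\beta_j-\beta|\le|\alpha_j-\alpha|$, we get
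\[
|\beta_j-t|\gtrsim s\,\big(n^{-1/2}+|\alpha_j-\alpha|+|t-\beta|\big).
\]
At most one index has $\alpha-\alpha_j<\Delta$. For that index, $p_j^2+|h_j(\beta_j)-1|\lesssim\eps^2$ by the maximum principle and Lemma \ref{LemPot}. Therefore \eqref{pot} gives
\[
\sum_{j\le j_0}\big(p_j^2+|h_j(\beta_j)-1|\big)\lesssim\eps^2/s .
\]
By \eqref{ab} and Young's inequality, $\sum_jp_j|\wt b_{j-1}|\lesssim s^{-1}\sum_jp_j^2$. We conclude that
\begin{equation}\label{a}
|a_j-1|\lesssim\eps^2s^{-2}\qquad(j\le j_0).
\end{equation}

\emph{Third step: the other entry is nearly linear.} Put $d_j=1+\sqrt n|\alpha-\alpha_j|$. These numbers form an arithmetic progression with step of size $\asymp1$. By \eqref{jackson} and \eqref{star},
\[
p_j\lesssim F^*(\xi(\alpha_j,\re\beta_j))\lesssim F^*(\xi)\,d_j^2 .
\]
Then \eqref{ab} gives $|\wt b_{j-1}|\lesssim s^{-3}F^*(\xi)d_j^2$. The original recursion gives
\[
b_j-b_{j-1}-g_j=g_j(a_{j-1}-1)+\big(h_j^*(\beta_j)-1\big)b_{j-1}.
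\]
The factors on the right satisfy \eqref{a} and
\[
|g_j|\le p_je^{q_j}|W_j|,\qquad |h_j^*(\beta_j)-1|\lesssim\eps^2e^{2q_j},\qquad
|b_{j-1}|\le e^{-q_j}|W_j|\,|\wt b_{j-1}| .
\]
The second bound comes from Lemma \ref{LemPot} and the maximum principle. The third comes from $|r_j|\le1$. Next, $q_j\lesssim sd_j$, while \eqref{dG} gives $n(G(\alpha)-G(\alpha_j))\gtrsim s(d_j-1)^2$. Hence $e^{q_j}|W_j|\lesssim e^{-csd_j^2}X$. Since $\sum_jd_j^2e^{-csd_j^2}\lesssim s^{-2}$, summation yields
\begin{equation}\label{b}
\Big|b_{j_0}-\sum_{j\le j_0}g_j\Big|\lesssim\eps^2s^{-5}F^*(\xi)X,\qquad |b_{j_0}|\lesssim s^{-5}F^*(\xi)X .
\end{equation}

\emph{Fourth step: the remaining indices.} Let $(b',a')$ be the second row of $U_N\cdots U_{j_0+1}$. Exchanging the two diagonal entries of a $2\times2$ matrix is an operation $U\mapsto U^\sharp$ that reverses products. So $(a',b')^\top$ is the first column of $U_{j_0+1}^\sharp\cdots U_N^\sharp$. In $U_j^\sharp$, the functions $h_j$ and $h_j^*$ have traded places. For $j>j_0$, one has $\im\beta_j>0$, and $G(\alpha_j)$ increases as $j$ decreases.

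The first three steps therefore apply with the indices in decreasing order, with the upper half-plane, and with $e^{i\nu\beta_j}$ in place of $e^{-i\nu\beta_j}$. They give \eqref{a} for $a'$, and \eqref{b} for $b'$ with the sum over $j>j_0$. The lemma follows from
\[
P=b'a_{j_0}+a'b_{j_0}=b'+b_{j_0}+b'(a_{j_0}-1)+b_{j_0}(a'-1).\qedhere
\]
\end{proof}

\subsection{Removing the error}

Set $\kappa(j)=(1+|j|)^7$ for $j<0$ and $\kappa(j)=(1+j)^{-10}$ for $j\ge0$.

\begin{lem}\label{LemErr}
The smooth function $Q=\chi P-\Lambda Y$ satisfies $M(\Pi_mQ)\lesssim\eps^2\kappa(m-n)$ for all $m\ge1$.
\end{lem}

\begin{proof}
We estimate $c_m(Q,\gamma)$. It vanishes unless $\gamma$ meets the support of $\chi$, so we may take $\gamma=\gamma_{\alpha,\beta}$ with $|\beta|\le1/10$. Then $\chi_\gamma=\chi\circ\gamma$ is supported in $[-1/10,1/10]$. Let $q(\varphi)$ be the value of $P-\sum_jg_j$ at
\[
z=\sqrt{1+\beta^2}\,\tan\varphi\;e_\alpha+\beta e_\alpha^\perp .
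\]
For $\varphi=\theta-iy$ with $|\theta|\le1/10$ and $0<y\le1/20$, we have $|z|\le1/5$, $s\asymp y$, and $\varphi_\alpha(z)=\varphi$. The function $q$ is holomorphic on the closure of this rectangle, and Lemma \ref{LemCx} gives
\[
|q(\theta-iy)|\lesssim H(\xi)\,y^{-7}e^{ny},\qquad H=\eps^2(F^*+n^{-1}).
\]

Extend the cutoff by $\wt\chi(\theta-iy)=\sum_{l=0}^{17}\chi_\gamma^{(l)}(\theta)(-iy)^l/l!$, so that $|\overline\partial\wt\chi|\lesssim y^{17}$. Apply Stokes' formula to $\wt\chi\,q\,e^{-im\varphi}d\varphi$ on the part $0\le y\le y_1$ of the rectangle. We obtain
\[
|c_m(Q,\gamma)|\lesssim H(\xi)\Big(y_1^{-7}e^{(n-m)y_1}+\int_0^{y_1}y^{10}e^{(n-m)y}dy\Big).
\]
For $m\ge n$, take $y_1=1/20$. The bracket is then $\lesssim(1+m-n)^{-11}$. For $m<n$, take $y_1=1/(20(1+n-m))$. The bracket is then $\lesssim(1+n-m)^7$. Finally, \eqref{star} gives $m^{1/4}[H]\lesssim\eps^2(m/n)^{1/4}$, and $(m/n)^{1/4}\le1+\max\{m-n,0\}$. Apply \eqref{proj}.
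\end{proof}

\begin{proof}[Proof of Proposition \ref{PropUp}]
Fix $n\ge n_0$. For $m\ge n$, let
\[
\mu_m=\sup\{E_n(Y):Y\in\cH_m,\ M(Y)\le1\},\qquad \mu=\sup_{j\ge0}\frac{\mu_{n+j}}{(1+j)^8}.
\]
By \eqref{crude}, $\mu$ is finite. Take $Y\in\cH_m$ with $M(Y)\le\eps\le\eps_0$, and carry out the construction in degree $m$. Since $Q$ is smooth, its expansion in harmonics converges uniformly. The terms of degree less than $n$ do not affect $E_n$. Thus \eqref{bounded} and Lemma \ref{LemErr} give
\[
E_n(\Lambda Y)\le1+\sum_{l\ge n}E_n(\Pi_lQ)\le1+C\eps^2\sum_{l\ge n}\kappa(l-m)\mu_l .
\]
The same bound holds for every rotation of $Y$. By Lemma \ref{LemLin}, it therefore holds for $|\lambda|E_n(Y)$. Dividing by $|\lambda|\eps$ and writing $m=n+j$, we get
\[
\mu_{n+j}\lesssim\eps^{-1}+\eps\mu\sum_{i\ge0}\kappa(i-j)(1+i)^8\lesssim\eps^{-1}+\eps\mu(1+j)^{16}.
\]
Choose $\eps=\eps_1(1+j)^{-8}$ with $\eps_1\le\eps_0$. Taking the supremum over $j$ gives $\mu\le C/\eps_1+C\eps_1\mu$. For an absolute $\eps_1$ with $C\eps_1\le1/2$, we conclude that $\mu_n\le\mu\le2C/\eps_1$.
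\end{proof}

\section{New Estimates}\label{SecRes}

Throughout this section, $\Omega$ is the sphere $\Sigma$, the disc $B$, or the triangle $S$. In the proofs we pass to harmonics by Proposition \ref{PropLift} and write $n$ for $\wt n$. This affects only the constants.

\subsection{The two-sided estimate}

\begin{thm}\label{ThmMain}
For every $n\ge1$ and every real form $f$ of degree $n$,
\[
K(f,\Omega)\lesssim E(f,\Omega)\lesssim M(f,\Omega)\lesssim\sqrt{\log(2n)}\;K(f,\Omega).
\]
\end{thm}

\begin{proof}
The middle inequality is Proposition \ref{PropUp}.

For the first, let $p$ be a best approximant to $Y$, and let $\ell^k$ be a beam with pole $\eta$. Top Fourier coefficients multiply. So, by \eqref{beam}, the harmonic $\Pi_{n+k}((Y-p)\ell^k)$ has profile $F_Y(\xi)(1-|\xi-\eta|^2/4)^k$. Lemma \ref{LemStd}(b) gives
\[
\sqrt{n}\int F_Y(\xi)^2\big(1-|\xi-\eta|^2/4\big)^{2k}d\sigma(\xi)\lesssim\|(Y-p)\ell^k\|_2^2\le E_n(Y)^2\omega_k .
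\]
Take $k=\lfloor r^{-2}\rfloor$. The weight is then $\gtrsim1$ for $|\xi-\eta|\le r$, and $\omega_k\lesssim r$.

For the last inequality, split the integral in Lemma \ref{LemStd}(c) into rings of width $n^{-1/2}$. This shows that $F_Y\lesssim K(Y)$. Hence the cap $|\xi-\eta|\le n^{-1/2}$ contributes $\lesssim K(Y)^2$ to $M(Y)^2$. Each of the $O(\log(2n))$ dyadic rings outside it contributes $\lesssim K(Y)^2$ by the definition of $K$.
\end{proof}

\subsection{Sharpness of the logarithm}

We need test functions with the symmetries of $\Omega$. Let $\xi_*=(1,1,1)/\sqrt3$ and $\mathcal D=\{\xi\in\Sigma:|\xi-\xi_*|\le1/10\}$. For each $\xi\in\mathcal D$, choose a circle $\gamma$ with pole $\xi$ and put
\[
Z_\xi=\re\sum_{g\in\Gamma}\ell_\gamma^n\circ g .
\]
Recall that the lifted degree is even when $\Omega=S$. Thus $Z_\xi$ is a sum of two, four, or eight beams with coefficients $1/2$ or $1$. Their poles are distinct images of $\xi$ under sign changes, so they are at mutual distance $\gtrsim1$. For large $n$, \eqref{beam} and Lemma \ref{LemStd}(a) give
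\begin{equation}\label{Z}
\|Z_\xi\|_2^2\asymp n^{-1/2},\qquad F_{Z_\xi}(\xi)\gtrsim1 .
\end{equation}
Suppose that the points of $\Xi\subseteq\mathcal D$ are at mutual distance $\gtrsim n^{-1/2}$, and let $\Xi'$ consist of all their images under sign changes. For any choice of signs,
\begin{equation}\label{sum}
Y=\sum_{\xi\in\Xi}\pm Z_\xi\quad\text{satisfies}\quad
F_Y(\eta)\le\sum_{\xi\in\Xi'}e^{-n|\xi-\eta|^2/4}\lesssim1 .
\end{equation}

\begin{thm}\label{ThmLog}
For all sufficiently large $n$, there are real forms $f_1,f_2$ of degree $n$ with nonzero errors such that
\[
M(f_1,\Omega)\gtrsim\sqrt{\log n}\;E(f_1,\Omega),\qquad
E(f_2,\Omega)\gtrsim\sqrt{\log n}\;K(f_2,\Omega).
\]
\end{thm}

\begin{proof}
Let $f_1$ be the power of $x_1$. Its error is at most $2^{1-n}$, by comparison with $T_n(x_1)$. Its profile is $2^{-n}(1-\xi_1^2)^{n/2}$, which is $\gtrsim2^{-n}$ on the band $|\xi_1|\le n^{-1/2}$. Taking $\eta$ on the middle circle of the band gives $M^2\gtrsim4^{-n}\log n$.

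For $f_2$, let $m=\lfloor\log_2\sqrt n\rfloor$ and $\zeta=e^{2\pi i/m}/2$. Consider the $2^m$ complex numbers
\[
w=\sum_{l=1}^m\delta_l\zeta^l,\qquad\delta_l\in\{0,1\}.
\]
Identify $\mathbb C$ isometrically with $\xi_*^\perp$. Let $\Xi\subseteq\mathcal D$ consist of the unit vectors in the directions $\xi_*+w/10$, and take $Y$ as in \eqref{sum}.

We first bound $K(Y)$. Partial sums of length $k$ with different digits are at distance at least $2^{-k}$, and the tails have modulus at most $2^{-k}$. So the points of $\Xi$ are at mutual distance $\gtrsim n^{-1/2}$, and a cap of radius $r\ge n^{-1/2}$ contains $\lesssim r\sqrt n$ of them. By \eqref{sum}, the integral of $F_Y^2\lesssim F_Y$ over such a cap is $\lesssim r/\sqrt n$. For smaller caps, this bound follows from $F_Y\lesssim1$. Hence $K(Y)\lesssim1$ for all signs.

Next, for $R\ge1$, let $\mathcal T_R$ be the set of $x\in\Sigma$ such that $|x\cdot\xi|\le R2^{-m}$ for some $\xi\in\Xi'$. We claim that $\sigma(\mathcal T_R)\lesssim R/m$. By symmetry, it suffices to treat the poles in $\Xi$. Given $\theta$, there is an integer $1\le k\le m/2+1$ with $|\cos(2\pi k/m-\theta)|\le2\pi/m$. Then
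\[
|\re(e^{-i\theta}\zeta^l)|\lesssim(l-k+1)2^{-l}/m\qquad(l\ge k).
\]
So every $\re(e^{-i\theta}w)$ lies within $C2^{-k}/m$ of one of $2^k$ numbers. On the meridian $x=\xi_*\sin t+e^{i\theta}\cos t$, one has
\[
x\cdot(\xi_*+w/10)=\sin t+\tfrac1{10}\re(e^{-i\theta}w)\cos t .
\]
The part of this meridian in question therefore has length $\lesssim2^k(2^{-k}/m+R2^{-m})\lesssim R/m$. Integration in $\theta$ proves the claim.

Let $\Phi^2=\sum_{\xi\in\Xi}Z_\xi^2$. By \eqref{Z}, $\int\Phi^2d\sigma\asymp1$. Outside $\mathcal T_R$, each beam involved satisfies $|\ell|^{2n}\le e^{-R^2/2}|\ell|^{n}$. Hence the integral of $\Phi^2$ outside $\mathcal T_R$ is $\lesssim e^{-R^2/2}$. The Cauchy--Schwarz inequality on $\mathcal T_1$ and on the sets $\mathcal T_{R+1}\setminus\mathcal T_R$, $R=1,2,\dots$, now gives $\int\Phi\,d\sigma\lesssim m^{-1/2}$.

Averaged over the signs, $\|Y\|_2^2$ is thus $\asymp1$, while $\|Y\|_1$ is $\lesssim m^{-1/2}$. Since $Y$ is orthogonal to polynomials of lower degree, $\|Y\|_2^2\le E_n(Y)\|Y\|_1$. So some choice of signs has $E_n(Y)\gtrsim\sqrt m\asymp\sqrt{\log n}$.
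\end{proof}

\subsection{The worst forms}

\begin{thm}\label{ThmWorst}
For every $n\ge1$, with suprema over the real forms of degree $n$ that have nonzero error,
\[
\sup_f\frac{E(f,\Omega)}{2\max F}\asymp n^{1/4}
\qquad\text{and}\qquad
\sup_f\frac{E(f,\Omega)}{L(f,\Omega)}\asymp n^{1/4}.
\]
\end{thm}

\begin{proof}
The kernel $|\xi-\eta|^{-1}$ is integrable, so $M(Y)\lesssim n^{1/4}\max F_Y$. Lemma \ref{LemStd} gives $\max F_Y^2\lesssim\sqrt n\|Y\|_2^2$ and $\int F_Y^2d\sigma\lesssim\|Y\|_2^2/\sqrt n$. Splitting the integral that defines $M$ at $|\xi-\eta|=n^{-1/2}$, we get
\begin{equation}\label{ML}
M(Y)^2\lesssim\max F_Y^2+n\int F_Y^2\,d\sigma\lesssim\sqrt n\,\|Y\|_2^2 .
\end{equation}
Both upper bounds now follow from Theorem \ref{ThmMain}.

Both ratios are at least one, so we need the lower bounds only for large $n$. For the first, use \eqref{sum} with a set $\Xi$ of size $\asymp n$. By \eqref{Z}, some choice of signs has $E_n(Y)^2\ge\|Y\|_2^2\gtrsim\sqrt n$, whereas $F_Y\lesssim1$. For the second, take $Y=Z_{\xi_*}$. By \eqref{circle} and \eqref{Z}, it has $E_n(Y)\gtrsim1$ and $\|Y\|_2\asymp n^{-1/4}$.
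\end{proof}

\begin{rk}
The other two planar domains of \cite{DFJKLX}, the square and the cross-polytope, behave differently. They are linearly equivalent, so consider $[-1,1]^2$. Write $f$ as the leading form of $P=\sum_ka_kT_k(x_1)T_{n-k}(x_2)$. Let $g(\psi)$ be the $n$th Fourier coefficient of $f$ along the ellipse $(\cos\varphi,\cos(\varphi+\psi))$. Then $|a_0|,|a_n|\le2\|g\|_\infty$ and
\[
A(\psi):=\sum_ka_ke^{i(n-k)\psi}=4g(\psi)-a_0e^{in\psi}-a_n .
\]
Since $2P(\cos\varphi_1,\cos\varphi_2)=\re\big(e^{in\varphi_1}(A(\varphi_2-\varphi_1)+A(-\varphi_2-\varphi_1))\big)$, the error is at most $8\|g\|_\infty$. On these domains, the ellipse bound $2\|g\|_\infty$ is therefore always accurate within a factor of four.
\end{rk}

\subsection{Typical forms}

The least-squares error is a euclidean norm on the real forms of degree $n$. When $\Omega=\Sigma$, we take forms modulo multiples of $|x|^2$.

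\begin{thm}\label{ThmTyp}
Let $f$ follow the standard Gaussian distribution for the norm $L(\cdot,\Omega)$ on forms of degree $n$. With probability at least $1-Ce^{-c\sqrt n}$,
\[
L(f,\Omega)\le E(f,\Omega)\le C\,L(f,\Omega).
\]
\end{thm}

\begin{proof}
The first inequality always holds. Write $Y=\sum_{j=1}^Dt_jY_j$, where the $Y_j$ are orthonormal, the $t_j$ are independent standard normal variables, and $D\ge n/2$. For fixed $\eta$,
\[
\Psi(\eta)=\sqrt n\int\frac{F_Y(\xi)^2}{|\xi-\eta|}\,d\sigma(\xi)
\]
is a positive semidefinite quadratic form in $t$. By \eqref{ML}, its eigenvalues are at most $C_1\sqrt n$. Lemma \ref{LemStd}(a) and Bessel's inequality give $\sum_jF_{Y_j}^2\le\omega_n^{-1}$, so its trace is $\lesssim n$. Diagonalizing and using $(1-2x)^{-1/2}\le e^{2x}$ for $0\le x\le1/4$, we obtain
\[
\mathbb E\exp\big(\Psi(\eta)/(4C_1\sqrt n)\big)\le e^{C\sqrt n}.
\]
Hence, for a large absolute $C_2$, the event $\Psi(\eta)>C_2n$ has probability at most $e^{-\sqrt n}$.

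By Lemma \ref{LemStd}(a), $F_Y^2$ is a product of two matrix coefficients of the representation of $SO(3)$ on $\cH_n$. It is therefore a spherical polynomial of degree at most $2n$, and so is its zonal convolution $\Psi$. By Bernstein's inequality, $\max\Psi$ is at most twice the maximum over a fixed net of $O(n^2)$ points. So $M(Y)^2\le2C_2n$ outside an event of probability $\lesssim n^2e^{-\sqrt n}$. Also, $\|Y\|_2^2=\sum_jt_j^2\ge D/2$ outside an event of probability at most $e^{-cn}$. Theorem \ref{ThmMain} completes the proof.
\end{proof}

\section{Conclusion}\label{SecConc}

On the sphere, the disc, and the triangle, the Chebyshev error of a form is determined within $O(\sqrt{\log n})$ by the moduli of its top Fourier coefficients along great circles. The estimate requires only the maximum of one explicit spherical polynomial. It thus complements the semidefinite procedure of \cite{DFJKLX}, which gives precise values in low degree.

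Three questions remain. First, Theorem \ref{ThmLog} shows that neither $K$ nor $M$ is comparable to $E$ for all forms, and we do not know whether any quantity that is monotone in the profile is. Second, our construction orders directions along a circle, so it is confined to two-dimensional domains. It does cover harmonic forms on the solid ball of $\bR^3$, since harmonic extension of an approximant makes the errors on the ball and on the sphere equal. General forms on that ball need a new idea. Third, we have not addressed the conjecture of \cite{DFJKLX} that signatures for monomials on the ball lie on the sphere.

\end{document}
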